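# EDGEWORTH EXPANSIONS OF EVERY ORDER FOR PERTURBATION SUBSAMPLING WITH NONSMOOTH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Perturbation subsampling minimizes a randomly weighted convex objective function over a Bernoulli subsample of expected size $r$ from $n$ observations. The estimator is known to be asymptotically normal. We prove that, in fixed dimension, its distribution has an Edgeworth expansion of any order $s$, with error $O(r^{-(s+1)/2})$ in total variation. The loss may be nondifferentiable and the score may be discrete. We require $s+3$ moments, weights with a continuous component, and smoothness of certain expected products of generalized derivatives of the loss. Given the data, the expansion holds uniformly over translation-invariant Vapnik–Chervonenkis classes, with an additional error $O_p(\sqrt{r/n})$. For any $\gamma>0$, if the assumptions hold to an order depending on $\gamma$, an extrapolated average of sufficiently many estimators from subsamples of size $O(n^\gamma)$ is asymptotically equivalent to the full-data estimator.

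**Key words and phrases:** Convex objective function, Edgeworth expansion, perturbation, quantile regression, subsampling, total variation.

## 1. Introduction

Subsampling replaces one large optimization problem with one or more small ones. Yao and Jin (2024) proposed selecting observations by Bernoulli sampling and then attaching independent random weights to them, in the manner of Jin, Ying and Wei (2001). For twice-differentiable convex losses, their main theorems give asymptotic normality, both conditionally on the data and unconditionally. Such limits do not describe the error of the normal approximation. Nor do they describe the bias, which dominates when many small-subsample estimators are averaged.

For nonsmooth convex losses, first-order theory is well established (Niemiro (1992); Hjort and Pollard (1993); Bose and Chatterjee (2003); Wang and Ma (2021)). Higher-order theory for multivariate estimators has mostly required a smooth loss. This applies to the classical expansions (Bhattacharya and Ghosh (1978)) and to those for randomly weighted estimators (Das and Lahiri (2019); Pompe (2021)), the last of which includes convergence in total variation. The general inequalities of Shao and Zhang (2022) and Cai, Yang and Zhang (2026) concern first-order approximation over convex sets.

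The closest results for nonsmooth losses concern particular estimators. Reiss (1976) expanded the distribution of a sample quantile. De Angelis, Hall and Young (1993) obtained an expansion for $L_1$ regression with smoothly distributed covariates. Portnoy (2012) approximated the density of regression quantiles with relative error $O(n^{-1/2}\log^{3/2}n)$, for bounded designs satisfying a Cramér-type condition. We know of no expansion of arbitrary order for a general multivariate M-estimator with a nonsmooth loss.

In this paper, we obtain such an expansion, in total variation, for the perturbation subsampling estimator with weights having a continuous component. The smoothness conditions concern expectations only, and no Cramér condition is imposed on the data.

The proof starts from the representation of an estimator's density through its score and Hessian (Field (1982); Skovgaard (1990); Almudevar, Field and Robinson (2000)). We expand the Hessian determinant over small sets of observations, as in the exact density of Koenker and Bassett (1978). We also use Fourier methods (Bhattacharya and Rao (1976)) and the device of splitting off a continuous component (see Bally and Caramellino (2016)). The main work is to make the estimates uniform under a regularization of the loss, so that they survive its removal.

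Section 2 describes the estimators, and Section 3 states the results. Section 4 verifies the assumptions for several losses, and Section 5 contains a discussion. The proofs are in the Supplementary Material that follows.

## 2. Perturbation Subsampling and Its Extrapolation

### 2.1. The convex objective function

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $Z$, and denote the data by $\mathcal D_n$. The parameter space $\Theta\subset\mathbb R^d$ is compact and convex, and $d$ is fixed. The loss $f(\beta,z)$ is measurable in $z$, and continuous and convex in $\beta$. Let $\dot f(\beta,z)$ be a measurable subgradient. The target $\beta_0$ is an interior point of $\Theta$, and the full-data estimator $\hat\beta_n$ minimizes $\sum_i f(\beta,Z_i)$. Ties are resolved by any fixed measurable rule that depends only on the objective function.

### 2.2. Perturbation subsampling

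Let $r_n\le n$, $r_n\to\infty$ and $q_n=r_n/n$.

**Algorithm 1** (Yao and Jin (2024)).

1. **Subset:** Draw independent $U_{n,i}\sim\mathrm{Bernoulli}(q_n)$.
2. **Weighting:** Independently, draw i.i.d. $V_{n,i}\ge0$ with mean $1/q_n$.
3. **Estimation:** Let $\tilde\beta_n$ minimize $\sum_iU_{n,i}V_{n,i}f(\beta,Z_i)$ over $\Theta$.

We write $\xi_n=q_nV_{n,1}$ and $\nu_k=E\xi_n^k$. Thus $\nu_1=1$, and $\nu_2$ is the variance inflation factor $d_n$ of Yao and Jin (2024).

### 2.3. Repeated perturbation subsampling with extrapolation

The next procedure applies the classical extrapolation method of bias reduction (Schucany, Gray and Owen (1971)) to Algorithm 1.

**Algorithm 2.** Fix an integer $J\ge1$, with $(J+1)r_n\le n$.

1. **Repetition:** For $k=1,\ldots,J+1$, run Algorithm 1 independently $M$ times with expected size $kr_n$. Let $\bar\beta_{n,k}$ be the average of the estimates.
2. **Combination:** Return
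$$\tilde\beta_n^{(M,J)}=\sum_{k=1}^{J+1}\lambda_k\bar\beta_{n,k},\qquad \lambda_k=\frac{(-1)^{J+1-k}k^J}{(k-1)!\,(J+1-k)!}.$$

These Lagrange coefficients satisfy $\sum_k\lambda_k=1$ and $\sum_k\lambda_kk^{-j}=0$ for $j=1,\ldots,J$.

## 3. Theoretical Results

We use $Pr^*$ and $E^*$ for probability and expectation given $\mathcal D_n$, and $\phi_\Sigma$ for the $N_d(0,\Sigma)$ density. The class $C^{j,1}$ consists of functions whose $j$th derivatives are Lipschitz. For a matrix $H$, let $\wedge^kH$ be the matrix of its $k\times k$ minors. Define the score moments
$$m_k(\beta)=E\{\dot f(\beta,Z)^{\otimes k}\}.$$

Fix a smooth probability density $\kappa$ supported in the unit ball, and put $\kappa_\epsilon=\epsilon^{-d}\kappa(\cdot/\epsilon)$. Let $f_\epsilon(\cdot,z)=f(\cdot,z)*\kappa_\epsilon$, with gradient $\dot f_\epsilon$ and Hessian $\ddot f_\epsilon$. The assumptions refer to an integer $s\ge0$.

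**Assumption 1.** *On a ball $\mathcal B\subset\Theta$ centered at $\beta_0$, $f(\cdot,z)$ is Lipschitz with constant $G(z)\ge1$, where $EG(Z)^{s+3}<\infty$. Moreover, $m_k\in C^{s+2-k,1}(\mathcal B)$ for $k=1,\ldots,s+2$, and $m_1(\beta_0)=0$. The matrices $C_2=\nabla m_1(\beta_0)$ and $M_2=m_2(\beta_0)$ are positive definite.*

**Assumption 2.** *Along some sequence $\epsilon\to0$, the following hold in the interior of $\mathcal B$, for $k=1,\ldots,d$.*

*(a) For $l\ge0$ with $2k+l\le s+2$, the functions $E\{\dot f_\epsilon^{\otimes l}\otimes\wedge^k\ddot f_\epsilon\}$ of $\beta$ converge, as distributions, to a function $N_{k,l}\in C^{s+2-2k-l,1}$.*

*(b) There is $L<\infty$ such that, for every smooth, compactly supported $\chi\ge0$,*
$$\limsup_{\epsilon\to0}\int\chi\,E\{G^{(s+3-2k)_+}\operatorname{tr}\wedge^k\ddot f_\epsilon\}\,d\beta\le L\int\chi\,d\beta .$$

**Assumption 3.** *We have $\sup_nE\xi_n^{s+3}<\infty$. The law of $\xi_n$ dominates $\alpha_n$ times the uniform law on an interval of length $\ell_n$ contained in a fixed bounded set, and $r_n\alpha_n\ell_n^2/\log r_n\to\infty$.*

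Assumptions 1 and 2 concern averages over $Z$, which can be smooth when the loss is not. For regression losses, Assumption 2 follows from Assumption 1 and a single Lipschitz condition (Proposition 1).

Assumption 3 holds for the exponential, scaled beta and half-normal weights of Yao and Jin (2024), because $\xi_n$ then has a fixed law. For their $\mathrm{Gamma}(1/q_n,1)$ weights, one can take $\ell_n=\sqrt{q_n}$ and $\alpha_n$ constant, so it holds when $r_n^2/(n\log r_n)\to\infty$. It excludes purely discrete weights.

Put $\Omega=C_2^{-1}M_2C_2^{-1}$. Our main theorem refines the unconditional limit $N_d(0,d_n\Omega)$ in Theorem 2 of Yao and Jin (2024).

**Theorem 1.** *Under Assumptions 1–3, there are polynomials $P_{n,1},\ldots,P_{n,s}$ such that the signed measure*
$$\Psi_{n,s}(dt)=\phi_{d_n\Omega}(t)\Big\{1+\sum_{j=1}^sr_n^{-j/2}P_{n,j}(t)\Big\}dt$$
*satisfies*
$$\sup_{A\ \mathrm{Borel}}\big|Pr\{\sqrt{r_n}(\tilde\beta_n-\beta_0)\in A\}-\Psi_{n,s}(A)\big|=O(r_n^{-(s+1)/2}).\tag{3.1}$$
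*The coefficients of $P_{n,j}$ are fixed polynomial functions of $q_n,\nu_2,\ldots,\nu_{s+2}$ and $1/d_n$, and $P_{n,j}(-t)=(-1)^jP_{n,j}(t)$.*

**Remark 1.** The proof gives
$$P_{n,j}(t)=\left.\frac{K_j(t,\nabla_x)\phi_{d_nM_2}(x)}{\phi_{d_nM_2}(x)}\right|_{x=C_2t},\tag{3.2}$$
where the polynomials $K_j(t,\zeta)$ are generated by (S.8) below. Let $\partial_t$ be the derivative at $\beta_0$ in direction $t$. Let $[\zeta]$ denote contraction of all score indices with $\zeta$. Then
$$K_1=\tfrac12\zeta^T\partial_t^2m_1+\tfrac{d_n}2\zeta^T(\partial_tm_2)\zeta+\tfrac{\nu_3}6m_3(\beta_0)[\zeta]+\operatorname{tr}\big\{C_2^{-1}\big(\partial_tN_{1,0}+d_nN_{1,1}(\beta_0)[\zeta]\big)\big\}.$$
By parity, the case $s=1$ shows that the normal approximation has error $O(1/r_n)$ uniformly over all Borel sets with $A=-A$.

**Remark 2.** The smoothing condition in Assumption 3 is sharp up to the logarithm. Take $q_n=1$, $f=(\beta-z)^2/2$, $Z\sim\mathrm{Bernoulli}(1/2)$, and $\xi_n$ uniform on an interval of length $\ell_n$ centered at one. Then $n\tilde\beta_n=\sum_iZ_i+O_p(\sqrt n\ell_n)$. If $n\ell_n^2\to0$, this quantity is within $o_p(1)$ of an integer, so the total variation distance from the normal law tends to one. In contrast, $\ell_n=n^{-1/2}\log n$ satisfies Assumption 3 and gives $d_n\to1$.

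Given the data, a total variation statement is impossible in general. In quantile regression, for example, a unique interior minimizer is one of finitely many vertices determined by $\mathcal D_n$. The next theorem therefore refines the conditional limit over smaller classes of sets.

**Theorem 2.** *Let $\mathcal A$ be a pointwise measurable, translation-invariant Vapnik–Chervonenkis (VC) class of Borel sets, such as the closed half-spaces, rectangles or ellipsoids. Under Assumptions 1–3,*
$$\sup_{A\in\mathcal A}\big|Pr^*\{\sqrt{r_n}(\tilde\beta_n-\hat\beta_n)\in A\}-\Psi_{n,s}(A)\big|=O_p(r_n^{-(s+1)/2}+q_n^{1/2}).\tag{3.3}$$

The bound is informative when $q_n\to0$. It has the same order as (3.1) when $r_n\le n^{1/(s+2)}$. We next turn to Algorithm 2.

**Corollary 1.** *Suppose that Assumptions 1–3 hold with $s=2J+1$, where $J\ge1$, and that $\xi_n$ has one fixed law for all sample and subsample sizes. Then there are constant vectors $c_1,\ldots,c_J$ such that*
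$$E\tilde\beta_n-\beta_0=\sum_{j=1}^Jc_jr_n^{-j}+O(r_n^{-J-1}+n^{-1}),\tag{3.4}$$
*and*
$$\tilde\beta_n^{(M,J)}-\hat\beta_n=O_p\{(r_nM)^{-1/2}+r_n^{-J-1}\}+o_p(n^{-1/2}).\tag{3.5}$$
*In particular, if $r_nM/n\to\infty$ and $r_n/n^{1/(2J+2)}\to\infty$, then $\sqrt n(\tilde\beta_n^{(M,J)}-\beta_0)\xrightarrow{D}N_d(0,\Omega)$.*

**Remark 3.** If $c_1\ne0$, a plain average has bias $o(n^{-1/2})$ only when $r_n/\sqrt n\to\infty$, however large $M$ is. Volgushev, Chao and Cheng (2019) found the corresponding barrier for averaged regression quantiles. Wu, Zhu and Wang (2023) used the jackknife to relax it for smooth statistics. Corollary 1 permits $r_n=n^\gamma$ for any $\gamma\in(0,1)$, with $J>1/(2\gamma)-1$. It covers nonsmooth losses and needs no communication between runs.

## 4. Application

The linear, logistic, probit and $L_p$ regression losses considered by Yao and Jin (2024) all have the following form.

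**Proposition 1.** *Let $f(\beta,z)=\rho(x^T\beta,y)$. Suppose that Assumption 1 holds and that, for some $L'<\infty$,*
$$E\{G(Z)^{s+1}\|\dot f(\beta,Z)-\dot f(\beta',Z)\|\}\le L'\|\beta-\beta'\|,\qquad\beta,\beta'\in\mathcal B.\tag{4.1}$$
*Then Assumption 2 holds, with $N_{1,l}=\nabla m_{l+1}/(l+1)$ and $N_{k,l}=0$ for $k\ge2$.*

For these losses, the entire expansion is thus determined by the moments of the score and of the weights. In the examples below, we take as given that $m_1(\beta_0)=0$ and that $C_2$ and $M_2$ are positive definite.

### 4.1. Quantile and robust regression

Let $f=\rho(y-x^T\beta)$, where $\rho$ is any convex Lipschitz function, such as the check, Huber or $\epsilon$-insensitive loss. Suppose that $E\|X\|^{s+3}<\infty$. Suppose also that the conditional density of $Y$ given $X$ and its first $s+1$ derivatives in $y$ are uniformly bounded.

Each power of $\rho'$ has bounded variation, and
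$$E\{\rho'(Y-a)^k\mid X\}=\text{constant}-\int Pr(Y\le a+y\mid X)\,d(\rho'^k)(y).$$
This function has $s+2$ bounded derivatives in $a$. Assumption 1 and (4.1) follow, with $G$ a multiple of $1+\|x\|$. The covariates may be unbounded or discrete.

### 4.2. Multivariate location

Let $f=\rho(\beta-z)$, where $\rho$ is any finite convex function on $\mathbb R^d$, and let $Z$ have an infinitely differentiable, compactly supported density. This includes the spatial median.

For every ball $B$, the integral $\int_B\det(I+\nabla^2\rho_\epsilon)$ is the volume of $(\mathrm{id}+\nabla\rho_\epsilon)(B)$, which is bounded uniformly in $\epsilon\le 1$. Hence the measures $(\nabla\rho_\epsilon)^{\otimes l}\otimes\wedge^k\nabla^2\rho_\epsilon\,du$ have locally bounded mass, and converge weakly along a subsequence. The expectations in Assumption 2 are their convolutions with the density of $Z$. Assumptions 1 and 2 therefore hold for every $s$.

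## 5. Discussion

We have replaced the normal limit for perturbation subsampling with an expansion of arbitrary order, without requiring a differentiable loss. Compared with the first-order theorems, the price is higher moments, smoothness of expectations, and a continuous component in the weights. The coefficients are population quantities, but Algorithm 2 uses the expansion without estimating them. We have not treated growing dimension, discrete weights, or conditional expansions when $q_n$ does not tend to zero.

## Supplementary Material

We drop the subscript $n$ from $r,q,\alpha,\ell$, and put
$$h=r^{-1/2},\qquad w_i=qU_{n,i}V_{n,i},\qquad G_i=G(Z_i),\qquad T=(\tilde\beta_n-\beta_0)/h.$$
Throughout, $n$ is large. The positive constants $c$ and $C$ do not depend on $n$, or on the variables $t,u,\delta$ introduced below.

### S1. Preliminary lemmas

The convex function $Q(\beta)=E\{f(\beta,Z)-f(\beta_0,Z)\}$ has the continuous subgradient $m_1$, so it is differentiable inside $\mathcal B$. The left and right partial derivatives of $f(\cdot,Z)$ are ordered and have equal expectations. Consequently, at each fixed interior $\beta$, $f(\cdot,Z)$ is almost surely differentiable.

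**Truncation.** Put $\bar w_i=w_i1\{hw_iG_i\le1\}$ and $F(t)=\sum_i\bar w_if(\beta_0+ht,Z_i)$. Let $\bar T$ be the version of $T$ computed from the weights $\bar w_i$. Markov's inequality gives
$$Pr(T\ne\bar T)\le nq\,h^{s+3}\nu_{s+3}EG^{s+3}\le Ch^{s+1}.\tag{S.1}$$
Let $\mathcal T=\{t:\|t\|<r^{1/4}\}$.

**Marked observations.** Since $M_2$ is positive definite, the support of $\dot f(\beta_0,Z)$ contains a basis $v_1,\ldots,v_d$. Choose $c_0>0$ such that $\max_j|u^Tv_j|\ge2c_0\|u\|$ for all $u$. Let $B\subset\mathcal B$ be a small open ball centered at $\beta_0$, and define
$$A_j=\{z:G(z)\le K_0,\ \ \beta\mapsto f(\beta,z)-v_j^T\beta\text{ is }c_0\text{-Lipschitz on }B\}.$$
A subdifferential is continuous at a point of differentiability. Thus each $A_j$ has positive probability if $B$ is small and $K_0$ is large. For every $u$, there is an index $j(u)$ such that
$$|u^Tg|\ge c_0\|u\|\tag{S.2}$$
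whenever $z\in A_{j(u)}$ and $g$ is an average of subgradients of $f(\cdot,z)$ on $B$.

By Assumption 3, we may generate $w_i$ together with an indicator $I_i\sim\mathrm{Bernoulli}(q\alpha)$ such that, given $I_i=1$, $w_i$ is uniform on the stated interval. Call $i$ *marked of type $j$* if $I_i=1$ and $Z_i\in A_j$. For large $n$, marked weights are never truncated.

Let $\mathcal G$ be the event that at least $N$ indices of each type are marked, where
$$N=\big\lceil r\alpha\min_jPr(Z\in A_j)/(4e^2)\big\rceil .$$
Chernoff's bound gives $Pr(\mathcal G^c)\le de^{-cr\alpha}$, which is smaller than every power of $1/r$.

**Lemma 1.** *Almost surely on $\mathcal G$, a minimizer of $F$ that lies in $\mathcal T$ is the only minimizer.*

*Proof.* Condition on the data, the indicators and the unmarked weights. The minimum of $F$ is a finite concave function of the marked weights, which have a joint density. It is therefore almost surely differentiable at their realized values.

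For any minimizer $t$, the values $f(\beta_0+ht,Z_i)$, with $i$ marked, form a supergradient of this concave function. Hence each marked loss is constant on the set of minimizers. If the conclusion failed, that set would contain a segment in $\mathcal T$, with direction $u\ne0$. At its midpoint, all subgradients of all marked losses would be orthogonal to $u$. This contradicts (S.2). $\square$

**Lemma 2.** *We have $Pr(\bar T\notin\mathcal T)\le C\exp(-cr^{1/4})$.*

*Proof.* The vector $S_0(t)=h\sum_i\bar w_i\dot f(\beta_0+ht,Z_i)$ is a subgradient of $F$ at $t$. For $t\in\mathcal T$, its mean is $C_2t+O(1)$. Its summands have norm at most one and bounded total variance.

Let $e_1,\ldots,e_d$ be the coordinate vectors, $R=r^{1/4}/(5\sqrt d\,\|C_2^{-1}\|)$, and $t_{j,\pm}=\pm RC_2^{-1}e_j$. By Bernstein's inequality, with probability at least $1-Ce^{-cR}$,
$$\|S_0(t_{j,\pm})\mp Re_j\|\le R/(2\sqrt d)\quad\text{for all }j\text{ and both signs}.$$
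Choose $j$ and the sign so that $\pm e_j^T\bar T\ge\|\bar T\|/\sqrt d$. Since $F(\bar T)\le F(t_{j,\pm})$,
$$\frac{R\|\bar T\|}{2\sqrt d}\le S_0(t_{j,\pm})^T\bar T\le S_0(t_{j,\pm})^Tt_{j,\pm}\le2R^2\|C_2^{-1}\|.$$
Thus $\|\bar T\|<r^{1/4}$. $\square$

**Regularization.** Fix $n$. Let $\Delta_i$ be independent vectors with density $\kappa$, independent of everything else. For small $\delta>0$, define
$$f_i^\delta(\beta)=f_\epsilon(\beta-\delta\Delta_i,Z_i),$$
where $\epsilon=\epsilon(\delta)\le\delta$ belongs to the sequence in Assumption 2.

The random shift turns weak convergence of moments into uniform convergence. Indeed, each moment of $f_i^\delta$ is the corresponding moment of $f_\epsilon$ convolved with $\kappa_\delta$. The latter moments are locally bounded in $L^1$ as $\epsilon\to0$, by Assumptions 1 and 2(b). Here we use $\|\wedge^kH\|\le\operatorname{tr}\wedge^kH$ for positive semidefinite $H$. For fixed $\delta$, the convolutions are therefore equicontinuous. Also, $E\dot f_\epsilon^{\otimes k}\to m_k$ pointwise and boundedly.

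We can thus choose $\epsilon(\delta)$ so that, uniformly on $\beta_0+h\mathcal T$ as $\delta\to0$,
$$\begin{gathered}E(\nabla f_1^\delta)^{\otimes k}\to m_k,\qquad E\{(\nabla f_1^\delta)^{\otimes l}\otimes\wedge^k\nabla^2f_1^\delta\}\to N_{k,l},\\ E\{G_1^{(s+3-2k)_+}\operatorname{tr}\wedge^k\nabla^2f_1^\delta\}\le L+1,\end{gathered}\tag{S.3}$$
for the indices in Assumptions 1 and 2.

Put
$$S_i=h\bar w_i\nabla f_i^\delta(\beta_0+ht),\qquad H_i=h^2\bar w_i\nabla^2f_i^\delta(\beta_0+ht).$$
Then $\|S_i\|\le1$. The sums $S=\sum_iS_i$ and $H=\sum_iH_i$ are the gradient and Hessian of $F^\delta(t)=\sum_i\bar w_if_i^\delta(\beta_0+ht)$. Define
$$g_\delta(t)=E\{\kappa_\delta(S(t))\det H(t);\ \mathcal G\}.$$

**Lemma 3.** *For continuous $\chi$ with compact support in $\mathcal T$,*
$$E\{\chi(\bar T);\mathcal G\}=\lim_{\delta\to0}\int\chi(t)g_\delta(t)\,dt.$$

*Proof.* By convexity, $S$ is injective on the set where $\det H>0$. By Sard's theorem, the image of the remaining set is null. A change of variables gives
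$$\int\chi(t)\kappa_\delta(S(t))\det H(t)\,dt=\int\kappa_\delta(v)\chi(t_\delta(v))\,dv.$$
Here $t_\delta(v)$ solves $S(t)=v$ in $\mathcal T$, and the integrand is zero if there is no solution. The right side is bounded by $\|\chi\|_\infty$.

As $\delta\to0$, $F^\delta\to F$ uniformly on $\mathcal T$. Work on $\mathcal G$. If $F$ has a minimizer in $\mathcal T$, it is unique by Lemma 1. Then $t_\delta(v)$ exists for small $\delta$ and tends to $\bar T$, uniformly over $\|v\|\le\delta$. Otherwise $\chi(\bar T)=0$, and the solutions eventually avoid the support of $\chi$, because any limit point in $\mathcal T$ would minimize $F$. In both cases the right side tends to $\chi(\bar T)$. Dominated convergence completes the proof. $\square$

### S2. Proof of Theorem 1

Fix $t\in\mathcal T$, and let $\beta=\beta_0+ht$. Take $\delta$ so small that the errors in the limits (S.3) are at most $h^{s+3}$. Put $\theta=-C_2t/\|C_2t\|$, with $\theta=0$ if $t=0$. Write $\zeta=\theta+\mathrm iu$ for $u\in\mathbb R^d$.

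**Step 1: An exact formula.** Fourier inversion of $e^{-\theta^Tv}\kappa_\delta(v)$ gives
$$g_\delta(t)=(2\pi)^{-d}\int\hat\kappa_\delta(\zeta)\,E(e^{\zeta^TS}\det H;\ \mathcal G)\,du,\tag{S.4}$$
where $\hat\kappa_\delta(\zeta)=\int e^{-\zeta^Tv}\kappa_\delta(v)\,dv$. This factor is bounded by $e^\delta$ and tends to one locally uniformly.

Expand $\det\sum_iH_i$ by multilinearity in the columns, and group the columns taken from the same observation. Laplace's expansion yields
$$\det H=\sum_\pi\ \sum_{i_1,\ldots,i_p\ \mathrm{distinct}}B_\pi(\wedge^{k_1}H_{i_1},\ldots,\wedge^{k_p}H_{i_p}).\tag{S.5}$$
Here $\pi$ runs over the partitions of $\{1,\ldots,d\}$, its $p$ blocks have sizes $k_1,\ldots,k_p$, and $B_\pi$ is a fixed multilinear form. For the partition into singletons, $B_\pi(A,\ldots,A)=\det A$.

Define
$$a=q^{-1}(Ee^{\zeta^TS_1}-1),\qquad b_k=nE(e^{\zeta^TS_1}\wedge^kH_1).$$

**Step 2: The contribution of one observation.** We claim that
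$$a=\sum_{k=1}^{s+2}\frac{\nu_k}{k!}m_k(\beta)[h\zeta]+O\{h^{s+3}(1+\|\zeta\|)^{s+3}\},\tag{S.6}$$
$$b_k=h^{2k-2}\sum_{0\le l\le s+2-2k}\frac{\nu_{k+l}}{l!}N_{k,l}(\beta)[h\zeta]+O\{h^{s+1}(1+\|\zeta\|)^{s+1}\}.\tag{S.7}$$

Since $|\mathrm{Re}\,\zeta^TS_1|\le1$, the Taylor remainder of the exponential after degree $j-1$ is at most $e|\zeta^TS_1|^j$. For (S.6), take $j=s+3$. Removing the truncation from the term of degree $k$ costs at most
$$q^{-1}\|\zeta\|^kE\{(hw_1G_1)^k;\ hw_1G_1>1\}\le C\|\zeta\|^kh^{s+3}.$$

For (S.7), take $j=s+3-2k$. If $j\ge1$, the Taylor remainder and the cost of removing the truncation are both bounded by
$$Ch^{2k-2+j}(1+\|\zeta\|)^j\,\nu_{k+j}\,E\{G_1^j\operatorname{tr}\wedge^k\nabla^2f_1^\delta\}.$$
This has the stated order, because $2k-2+j=s+1$ and $k+j\le s+2$. For every $k$, the inequality $\bar w_1\le1/h$ and (S.3) give
$$nE(e^{\theta^TS_1}\|\wedge^kH_1\|)\le Ch^{2k-2-(k-s-3)_+}\le C.$$
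If $j\le0$, the middle expression is $O(h^{s+1})$. This proves (S.7).

**Step 3: Low frequencies.** Suppose that $\|u\|\le c_*/h$, for a small constant $c_*$ to be chosen. Put $\lambda=1+\|t\|+\|\zeta\|$. Expanding $m_k$ and $N_{k,l}$ about $\beta_0$ in (S.6) and (S.7), we obtain
$$a=\sum_{j=2}^{s+2}h^ja_j(t,\zeta)+O(h^{s+3}\lambda^{s+3}),\qquad b_k=\sum_{j=0}^sh^jb_{k,j}(t,\zeta)+O(h^{s+1}\lambda^{s+1}).$$
The coefficients $a_j$ and $b_{k,j}$ are polynomials of parity $(-1)^j$ in $(t,\zeta)$. Since $m_1(\beta_0)=0$ and $N_{1,0}=\nabla m_1$,
$$a_2=\zeta^TC_2t+\tfrac12d_n\zeta^TM_2\zeta,\qquad b_{1,0}=C_2,\qquad b_{k,0}=0\quad(k\ge2).$$

Retaining only the first two terms of (S.6), and using $h\|t\|^2\le1$, also gives
$$|h^{-2}a-a_2|\le C\{h\|t\|^2\|\zeta\|+h\|t\|\|\zeta\|^2+h(1+\|\zeta\|)^3\},$$
$$|a|\le Ch^2(1+\|\zeta\|)\lambda\le1/2,$$
when $c_*$ is small. By (S.5), independence and $1/n=qh^2$,
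$$E(e^{\zeta^TS}\det H)=\sum_\pi\prod_{i=1}^{p-1}(1-iqh^2)\,B_\pi(b_{k_1},\ldots,b_{k_p})\exp\Big\{(h^{-2}-pq)\frac{\log(1+qa)}q\Big\}.\tag{S.8}$$

Write the last exponent as $a_2+D$. The preceding bounds and $|q^{-1}\log(1+qa)-a|\le|a|^2$ imply
$$|D|\le C(1+\|\zeta\|)+C(c_*+h^{1/2})\|\zeta\|^2.$$
On the other hand, $\mathrm{Re}\,a_2\le C-\|C_2t\|-c\|u\|^2$. We can therefore fix $c_*$ so that
$$|e^{a_2}|\,e^{|D|}\le C\exp(-\|C_2t\|-c\|u\|^2).\tag{S.9}$$

The power series of the logarithm shows that
$$D=\sum_{j=1}^sh^jD_j(t,\zeta)+O(h^{s+1}\lambda^C),$$
where $D_j$ is a polynomial of parity $(-1)^j$. In particular, $D=O(h\lambda^C)$. Now use $|e^D-\sum_{i\le s}D^i/i!|\le|D|^{s+1}e^{|D|}$ and (S.9), and collect powers of $h$ in (S.8). This gives
$$E(e^{\zeta^TS}\det H)=e^{a_2}\det C_2\Big\{1+\sum_{j=1}^sh^jK_j(t,\zeta)\Big\}+O\big(h^{s+1}\lambda^Ce^{-\|C_2t\|-c\|u\|^2}\big).\tag{S.10}$$
Each $K_j$ has parity $(-1)^j$. Its coefficients are fixed polynomials in $q,\nu_2,\ldots,\nu_{s+2}$. Collecting the terms of order $h$ gives the formula in Remark 1. Taking $u=0$ in (S.9), we also record that $(Ee^{\theta^TS_1})^{n-p}\le C$ for $p\le d$.

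**Step 4: High frequencies and the event $\mathcal G$.** Consider one term of (S.5), and condition on all variables belonging to its $p$ indices. Let $S'$ be the sum of the other $S_i$. Tilt the law of the remaining variables by $e^{\theta^TS'}/Ee^{\theta^TS'}$, and denote the resulting conditional law by $Pr_\theta$.

Under $Pr_\theta$, different indices remain independent. Each has a density between $e^{-2}$ and $e^2$ with respect to its original law. The expected number of marks of each type is thus at least $2N$, and
$$Pr_\theta(\mathcal G^c)\le de^{-cr\alpha}.\tag{S.11}$$

Condition further on all $(I_i,Z_i,\Delta_i)$, which determine $\mathcal G$. The remaining weights are still independent. A marked weight has a monotone density on an interval of length $\ell$, with values between $1/(e\ell)$ and $e/\ell$. The modulus of its characteristic function at $\sigma$ is at most
$$\min\Big\{1-\frac1e\Big(1-\Big|\frac{\sin(\ell\sigma/2)}{\ell\sigma/2}\Big|\Big),\ \frac{2e}{\ell|\sigma|}\Big\}\le(1+c\ell^2\sigma^2)^{-1/2}.$$
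The first bound comes from the uniform component of the density, and the second from integration by parts.

On $\mathcal G$, at least $N-d$ of the remaining indices are marked of type $j(u)$. For each of them, (S.2) shows that $u^TS_i=w_i\sigma_i$ with $|\sigma_i|\ge c_0h\|u\|$. Hence
$$|E_\theta(e^{\mathrm iu^TS'};\ \mathcal G)|\le(1+c\ell^2h^2\|u\|^2)^{-(N-d)/2}.\tag{S.12}$$
The integral of the right side over $\|u\|>c_*/h$ is at most
$$(1+cc_*^2\ell^2)^{-(N-3d)/2}\int(1+c\ell^2h^2\|u\|^2)^{-d}du\le C(\ell h)^{-d}e^{-cr\alpha\ell^2}.$$
By Assumption 3, $\ell\ge h$, and this bound is $O(r^{-K})$ for every $K$.

We now undo the tilt and sum over (S.5). This multiplies (S.11) and (S.12) by at most
$$C\sum_\pi(Ee^{\theta^TS_1})^{n-p}\prod_{j=1}^pnE(e^{\theta^TS_1}\|\wedge^{k_j}H_1\|)\le C.$$
Consequently, for every $K$, we may make two changes in (S.4) at a total cost of $O(r^{-K})$. We may discard the region $\|u\|>c_*/h$, and we may remove $\mathcal G$ from what remains.

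**Step 5: Conclusion.** Insert (S.10) into the remaining integral, and extend its main term to all $u$ at a further cost of $O(r^{-K})$. For every multi-index $\gamma$,
$$(2\pi)^{-d}\int\zeta^\gamma e^{a_2}\,du=(\partial^\gamma\phi_{d_nM_2})(C_2t).$$
Moreover, $\det C_2\,\phi_{d_nM_2}(C_2t)=\phi_{d_n\Omega}(t)$. Define $P_{n,j}$ by (3.2). These polynomials have the stated coefficients and parity. Let $\psi_{n,s}$ be the density of $\Psi_{n,s}$. We have shown that
$$|g_\delta(t)-\psi_{n,s}(t)|\le Ch^{s+1}(1+\|t\|)^Ce^{-\|C_2t\|}+O(r^{-K})+o(1),$$
uniformly on $\mathcal T$. The last term comes from replacing $\hat\kappa_\delta$ by one, and vanishes as $\delta\to0$ for fixed $n$.

Take $K$ large, integrate, and apply Lemma 3. For every continuous $\chi$ with compact support in $\mathcal T$,
$$\Big|E\{\chi(\bar T);\mathcal G\}-\int\chi\,d\Psi_{n,s}\Big|\le Ch^{s+1}\|\chi\|_\infty.$$
This bounds the variation norm of the difference of the two measures on $\mathcal T$. The mass of $|\Psi_{n,s}|$ outside $\mathcal T$ is smaller than every power of $1/r$. Together with Lemma 2, the bound on $Pr(\mathcal G^c)$ and (S.1), this proves (3.1). $\square$

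### S3. Proof of Theorem 2

We use two published results.

- Suppose that convex random functions equal $t^TC_2t/2+W_n^Tt+o_p(1)$ at each fixed $t$, where $W_n=O_p(1)$. Then their minimizers equal $-C_2^{-1}W_n+o_p(1)$ (Hjort and Pollard (1993)).
- For a pointwise measurable VC class, the expected uniform deviation of the empirical measure of $m$ i.i.d. points from their law is at most $Cm^{-1/2}$, where $C$ depends only on the class (van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1).

For fixed $t$, the sum
$$\sum_iw_i\{f(\beta_0+ht,Z_i)-f(\beta_0,Z_i)-ht^T\dot f(\beta_0,Z_i)\}$$
has mean tending to $t^TC_2t/2$. Its variance tends to zero, by almost sure differentiability at $\beta_0$ and dominated convergence. The first result, applied with these weights and with unit weights, gives
$$\begin{aligned}\tilde\beta_n-\beta_0&=-C_2^{-1}r^{-1}\sum_iw_i\dot f(\beta_0,Z_i)+o_p(r^{-1/2}),\\ \hat\beta_n-\beta_0&=-C_2^{-1}n^{-1}\sum_i\dot f(\beta_0,Z_i)+o_p(n^{-1/2}).\end{aligned}\tag{S.13}$$

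We next adapt the blocking argument of Hoeffding (1963). For $q>1/2$ the bound (3.3) is trivial, so assume $q\le1/2$, and let $m=\lfloor1/(2q)\rfloor$. Draw independent $n_1,\ldots,n_m\sim\mathrm{Binomial}(n,q)$. Randomly permute the data, and append further independent copies of $Z$. Cut this sequence into consecutive blocks of lengths $n_1,\ldots,n_m$. Using fresh copies of $\xi_n$, compute the rescaled estimator $T_j$ from block $j$.

Unconditionally, the $T_j$ are independent copies of $T$. If $\sum_jn_j\le n$, block $j$ is a uniformly chosen subset of the data of size $n_j$. Thus, given $\mathcal D_n$, the law of $T_j$ differs from that of $T$ in total variation by at most $Pr(\sum_jn_j>n)\le e^{-n/6}$. Jensen's inequality and the second result give
$$E\sup_{A\in\mathcal A}|Pr^*(T\in A)-Pr(T\in A)|\le Cm^{-1/2}+e^{-n/6}\le Cq^{1/2}.$$

Finally, centering at $\hat\beta_n$ translates $A$ by $\sqrt r(\hat\beta_n-\beta_0)=O_p(q^{1/2})$. The class $\mathcal A$ is translation invariant, and $\int\|\nabla\psi_{n,s}\|\le C$. Theorem 1 now yields (3.3). $\square$

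### S4. Proof of Corollary 1

Since $\Theta$ is bounded, Theorem 1 with $s=2J+1$ gives
$$E\tilde\beta_n-\beta_0=h\int t\,\Psi_{n,s}(dt)+O(r^{-J-1}).$$
By parity, only odd $j$ contribute to the integral, so the right side contains only integer powers of $1/r$. The law of $\xi_n$ is fixed, so their coefficients are fixed polynomials in $q$. Setting $q=0$ in these coefficients changes the sum by $O(q/r)=O(1/n)$. This proves (3.4).

Write the first line of (S.13) as $\tilde\beta_n-\beta_0=L_n+R_n$, where $L_n$ is the linear term. The sequence $\|T\|^2$ is uniformly integrable, because $\|T\|^2\le Cr$ and the error in (3.1) is $O(r^{-2})$. So is $r\|L_n\|^2$, since $E\|\sqrt rL_n\|^3$ is bounded by Rosenthal's inequality. Therefore $E\|R_n\|^2=o(1/r)$.

The remainder $R_n$ is a function of the independent records $O_i$, where $O_i=(w_i,Z_i)$ if observation $i$ is selected and $O_i$ is empty otherwise. For every square-integrable real function $g$,
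$$\operatorname{var}\{E(g(O_i)\mid Z_i)\}\le q^2\operatorname{var}\{g(O_i)\mid U_{n,i}=1\}\le q\operatorname{var}g(O_i).$$
Apply this to each argument of each term in the Hoeffding decomposition of $R_n$. The conditional expectations of the terms remain orthogonal, and a term of order $k$ has its variance multiplied by at most $q^k$. Hence
$$E\|E^*R_n-ER_n\|^2\le qE\|R_n\|^2=o(1/n).$$

We have $EL_n=0$, and $E^*L_n$ is the linear term in the second line of (S.13). It follows that
$$E^*\tilde\beta_n=\hat\beta_n+(E\tilde\beta_n-\beta_0)+o_p(n^{-1/2}).$$
An average of $M$ conditionally independent runs differs from $E^*\tilde\beta_n$ by $O_p\{(rM)^{-1/2}\}$. Apply these facts to each size $kr$. The coefficients $\lambda_k$ cancel the first $J$ terms of (3.4), which proves (3.5). The normal limit follows from (S.13). $\square$

### S5. Proof of Proposition 1

For fixed $z$, the function $f_\epsilon$ depends on $\beta$ only through $x^T\beta$. Thus $\ddot f_\epsilon$ is a multiple of $xx^T$, and $\wedge^k\ddot f_\epsilon=0$ for $k\ge2$. For the same reason,
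$$\dot f_\epsilon^{\otimes l}\otimes\ddot f_\epsilon=\nabla(\dot f_\epsilon^{\otimes(l+1)})/(l+1).$$
Since $E\dot f_\epsilon^{\otimes(l+1)}\to m_{l+1}$ pointwise and boundedly, the expectations converge as distributions to $\nabla m_{l+1}/(l+1)\in C^{s-l,1}$. This is Assumption 2(a).

Inequality (4.1) is preserved by convolution. Applying Fatou's lemma to difference quotients gives $E(G^{s+1}\operatorname{tr}\ddot f_\epsilon)\le dL'$, which is Assumption 2(b). $\square$
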